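# The hereditary margin and the worst-case convergence rate of AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds AdaBoost needs to minimize the exponential risk on $m$ examples up to an error $\varepsilon$, assuming neither weak learnability nor the existence of a minimizer. For hypotheses with values in $\{-1,0,1\}$, Mukherjee, Rudin and Schapire conjectured that $2^{O(m\ln m)}\varepsilon^{-1-o(1)}$ rounds suffice, whereas their bound of order $1/\varepsilon$ has a doubly exponential constant. We prove the conjecture in the stronger form $2m^{m+2}/\varepsilon$. We also show that this bound is optimal up to a factor $2^{O(m)}$ for all $\varepsilon\le m^{-2}$, even for binary hypotheses. The upper bound is governed by the smallest margin of a separable subsample. For decision stumps, the worst-case constant is polynomial in $m$ with at most two features and exponential with three. Finally, on every data set with a positive, unattained optimal risk, we show that the excess risk has exact order $1/t$.

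## 1 Introduction

Boosting algorithms such as AdaBoost [3] can be described as greedy coordinate descent on an empirical risk. Given examples $(x_1,y_1),\dots,(x_m,y_m)\in X\times\{-1,1\}$ and hypotheses $h_1,\dots,h_N:X\to[-1,1]$, AdaBoost changes one coefficient per round in order to decrease

$$
\mathcal R(\lambda):=\frac1m\sum_{i=1}^m\exp\Bigl(-y_i\sum_{j=1}^N\lambda_jh_j(x_i)\Bigr).
$$

The risks of its iterates converge to $\mathcal R^*:=\inf\mathcal R$, see [2]. The convergence is geometric if the sample can be separated with a positive margin [3, 11], and also if the infimum is attained [8, 13].

A noisy sample, however, may satisfy neither condition, and Schapire [10] asked for rates that hold without such assumptions. Mukherjee, Rudin and Schapire [6] showed that the risk $\mathcal R^*+\varepsilon$ is always reached within $C/\varepsilon$ rounds, where $C$ depends on the data, see also [13]. For hypotheses with values in $\{-1,0,1\}$, their estimate of $C$ is doubly exponential in $m$. They obtained a singly exponential constant only with a higher power of $1/\varepsilon$, and conjectured in [6, Section 5] that

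$$
2^{O(m\ln m)}\,\varepsilon^{-(1+o(1))}\tag{1}
$$

rounds always suffice.

We prove this conjecture by considering all separable subsamples at once. Let $\gamma_M$ be the smallest of their margins, which we call the *hereditary margin*. Our starting point is that the best edge $\delta(\lambda)$ available at an arbitrary $\lambda$ satisfies

$$
\delta(\lambda)\ \ge\ \gamma_M\Bigl(1-\frac{\mathcal R^*}{\mathcal R(\lambda)}\Bigr).\tag{2}
$$

For separable samples this is the usual weak learning condition. Inequality (2) does not involve the curvature of $\mathcal R$, which is the source of the double exponential in [6]. Our results fall into two groups.

The first group consists of upper bounds. Theorem 5 shows that $2/(\gamma_M^2\varepsilon)$ rounds suffice. For hypotheses with values in $\{-1,0,1\}$ this is at most $2m^{m+2}/\varepsilon$, which gives (1) without the $o(1)$.

The second group consists of matching lower bounds. Theorem 6 provides binary hypotheses that require $2^{-O(m)}m^m/\varepsilon$ rounds, simultaneously for all $\varepsilon\le m^{-2}$. Theorem 7 shows that exponential constants already occur for decision stumps in $\mathbb R^3$, but not in $\mathbb R^2$. Theorem 8 shows that the order $1/t$ is exact on every data set outside the two geometric cases.

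Section 2 fixes the notation. Section 3 introduces the hereditary margin and estimates it in examples. Section 4 states the convergence results and compares them with earlier work. All proofs are given in Section 5.

## 2 Preliminaries

**Feature matrices.** The data enter only through the matrix $M\in[-1,1]^{m\times N}$ with entries $M_{ij}:=y_ih_j(x_i)$. We denote its rows by $a_i$ and assume $M\neq0$. We call $M$ *binary* if its entries lie in $\{-1,1\}$, and *ternary* if they lie in $\{-1,0,1\}$. Standard basis vectors are denoted by $e_j$.

**Risks.** We allow the examples to be weighted by a probability vector $\omega$, which is uniform unless stated otherwise. The risk, the optimal risk and the excess risk are

$$
\mathcal R(\lambda):=\sum_i\omega_i\mathrm e^{-\langle a_i,\lambda\rangle},\qquad \mathcal R^*:=\inf_\lambda\mathcal R(\lambda),\qquad G(\lambda):=\mathcal R(\lambda)-\mathcal R^*.
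$$

With $D_\lambda(i):=\omega_i\mathrm e^{-\langle a_i,\lambda\rangle}/\mathcal R(\lambda)$, the *edge* at $\lambda$ is

$$
\delta(\lambda):=\|M^\top D_\lambda\|_\infty=\|\nabla\mathcal R(\lambda)\|_\infty/\mathcal R(\lambda).
$$

**AdaBoost.** The algorithm starts at $\lambda_0:=0$. At time $t\ge0$ it picks a coordinate $j_t$ for which $r_t:=(M^\top D_{\lambda_t})_{j_t}$ has maximal modulus, and sets

$$
\lambda_{t+1}:=\lambda_t+\alpha_te_{j_t},\qquad \alpha_t:=\operatorname{artanh}r_t=\tfrac12\ln\tfrac{1+r_t}{1-r_t}.
$$

All our results hold for every way of breaking ties. We write $\mathcal R_t$, $G_t$ and $\delta_t$ for the values at $\lambda_t$, and

$$
T(\varepsilon):=\min\{t\ge0:G_t\le\varepsilon\},\qquad\varepsilon\in(0,1).
$$

The inequality $\mathrm e^{-\alpha u}\le\cosh\alpha-u\sinh\alpha$ for $|u|\le1$ gives the standard estimate [3, 11]

$$
\mathcal R_{t+1}\le\mathcal R_t\sqrt{1-\delta_t^2},\qquad\text{and hence}\qquad G_t-G_{t+1}\ge\tfrac12\mathcal R_t\delta_t^2.\tag{3}
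$$

An edge equal to $1$ occurs only if some column is constantly $1$ or constantly $-1$ on the support of $\omega$. In this trivial case we set $\mathcal R_t:=0$ for $t\ge1$.

**Margins.** The margin of a nonempty set $I$ of examples is

$$
\gamma(I):=\max_{\|\eta\|_1\le1}\ \min_{i\in I}\,\langle a_i,\eta\rangle=\min_p\|M^\top p\|_\infty,\tag{4}
$$

where $p$ ranges over the probability vectors supported in $I$. The second identity is the minimax theorem. We call $I$ *separable* if $\gamma(I)>0$.

## 3 The Hereditary Margin: Definition and Examples

The margin of a non-separable sample is zero and says nothing about the speed of AdaBoost. The following quantity takes its place.

**Definition 1 (Hereditary margin).** The hereditary margin of $M$ is

$$
\gamma_M:=\min\{\gamma(I): I\text{ is separable}\}.
$$

Every nonzero row is separable on its own, and there are only finitely many sets $I$. Hence $\gamma_M\in(0,1]$. This number depends neither on $\omega$ nor on repetitions of examples. If the whole sample is separable, then $\gamma_M$ is its ordinary margin, since $\gamma(I)$ can only decrease as $I$ grows.

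The quantity itself is familiar in linear programming. By [7], its reciprocal is the Hoffman constant [5] of the systems $M\eta\ge b$, with the $\ell_1$-norm on solutions and the $\ell_\infty$-norm on residuals. We will not need this identification. What matters here is that $\gamma_M$ is also the exact constant in a global gradient inequality for the exponential risk.

**Theorem 2 (Edge inequality).** Inequality (2) holds for all weights $\omega$ and all $\lambda\in\mathbb R^N$. Moreover, $\gamma_M$ is the largest constant with this property.

We next estimate $\gamma_M$ in two situations. The first is the setting of the conjecture.

**Example 3 (Ternary hypotheses).** If $M$ is ternary and has rank $k$, then

$$
\gamma_M\ge k^{-k/2-1}\ge m^{-m/2-1}.
$$

**Example 4 (Decision stumps).** Let $X=\mathbb R^d$. For $k\le d$ and $\theta\in\mathbb R$, the stump $h_{k,\theta}(x)$ equals $1$ if the $k$-th coordinate of $x$ exceeds $\theta$, and $-1$ otherwise. Let $M$ consist of the finitely many distinct columns that the stumps produce on the sample. Then

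$$
\gamma_M\ge\begin{cases}m^{-1}&\text{if }d=1,\\ m^{-2}&\text{if }d=2,\\ m^{-2}d^{-m/2}&\text{if }d\ge3.\end{cases}
$$

## 4 Convergence analysis: Upper and lower bounds

We first bound $T(\varepsilon)$ in terms of $\gamma_M$, then determine the worst case in terms of $m$, and finally turn to individual data sets.

The upper bounds follow by inserting (2) into (3). The lower bounds rest on a comparison of two lengths. On an ill-conditioned matrix, reducing the excess risk by a fixed factor requires a long move in the $\ell_1$-norm. On the other hand, (3) bounds the sum of all future squared step sizes in terms of the current excess risk. The main work is to show that the first statement holds along the entire trajectory, so that the excess risk cannot drop suddenly.

**Theorem 5.** For every $M$, all weights $\omega$ and all $\varepsilon\in(0,1)$, the following statements hold.

a) We have $G_t\le 2/(2+\gamma_M^2t)$ for all $t\ge0$, and $T(\varepsilon)\le 2/(\gamma_M^2\varepsilon)$.

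b) We have

$$
T(\varepsilon)\le\Bigl\lceil\frac{2}{\gamma_M^2}\Bigl(\frac{\mathcal R^*}{\varepsilon}+\ln\frac1\varepsilon\Bigr)\Bigr\rceil .
$$

c) If $G_t>0$, then $\|\lambda_t\|_1\le 2\gamma_M^{-1}\ln(G_0/G_t)$.

Conversely, for every $M$ there are weights $\omega$ with $T(3/4)\ge1/(64\gamma_M^2)$.

Thus, for each matrix, the best constant $C$ for which $T(\varepsilon)\le C/\varepsilon$ holds under all weights is $\gamma_M^{-2}$, up to a universal factor. For $\mathcal R^*=0$, part b) is the classical geometric rate. In general, the term of order $1/\varepsilon$ is proportional to the optimal risk.

Our main result settles conjecture (1) and shows that the resulting constant is essentially the correct one.

**Theorem 6.** For every ternary matrix with $m$ rows, all weights and all $\varepsilon\in(0,1)$, we have

$$
T(\varepsilon)\le\frac{2m^{m+2}}{\varepsilon}.
$$

Conversely, there are universal constants $C$ and $m_0$ with the following property. For every $m\ge m_0$ there is a binary matrix with at most $m$ rows such that, under uniform weights,

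$$
T(\varepsilon)\ge\frac{2^{-Cm}\,m^m}{\varepsilon}\qquad\text{for all }\varepsilon\in(0,m^{-2}].
$$

By Example 3, the number $m$ in the upper bound may be replaced by the rank of $M$, and in particular by $N$. The matrices in the lower bound are specially constructed. Exponential constants, however, also occur for the most common weak learner.

**Theorem 7.** For decision stumps on $m$ examples in $\mathbb R^d$, we have

$$
\varepsilon\,T(\varepsilon)\le\begin{cases}2m^2&\text{if }d=1,\\ 2m^4&\text{if }d=2,\\ 2m^4d^m&\text{if }d\ge3.\end{cases}
$$

Conversely, there are universal constants $C$ and $m_0$ such that, for all $d\ge3$ and $m\ge m_0$, some uniformly weighted sample of at most $m$ examples satisfies

$$
\varepsilon\,T(\varepsilon)\ge2^{m/3-C\sqrt m}\qquad\text{for all }\varepsilon\in(0,m^{-2}].
$$

We now fix one data set and assume that all weights are positive. Let $F$ be the union of the supports of all $p\ge0$ with $M^\top p=0$, and let $Z$ be its complement. This is the decomposition of the sample used in [6, 13]. As recalled in Section 5.4, the optimal risk is positive and unattained exactly when both sets are nonempty. In this case

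$$
\gamma_*:=\max\Bigl\{\min_{i\in Z}\langle a_i,\eta\rangle:\ \|\eta\|_1\le1,\ \langle a_i,\eta\rangle=0\text{ for all }i\in F\Bigr\}>0.
$$

**Theorem 8.** Assume that $\mathcal R^*$ is positive and not attained. Then $\liminf_{t\to\infty}tG_t>0$, and

$$
\frac{\mathcal R^*}{2\gamma_*^2}\le\limsup_{t\to\infty}\,tG_t\le\frac{2\mathcal R^*}{\gamma_*^2}.\tag{5}
$$

Moreover, as $t\to\infty$,

$$
\|\lambda_t\|_1\le(2+o(1))\,\inf\{\|\lambda\|_1:\mathcal R(\lambda)\le\mathcal R_t\}.\tag{6}
$$

Together with the known results for the two other cases, Theorem 8 gives a dichotomy: on every data set, AdaBoost converges either at least geometrically or at the exact order $1/t$. Inequality (6) says that its iterates are asymptotically at most twice as long as the shortest combination achieving the same risk.

The lower constant in (5) cannot be improved. For the three-example data set of [6], with rows $(1,-1)$, $(-1,1)$ and $(1,1)$, one has $\gamma_*=1$, $\mathcal R^*=2/3$ and $\mathcal R_t=\frac23\sqrt{1+1/t}$ for $t\ge1$.

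The upper bounds extend to the logistic loss at the price of a polynomial factor.

**Proposition 9.** Let $\mathcal L(\lambda):=\frac1m\sum_i\ln(1+\mathrm e^{-\langle a_i,\lambda\rangle})$. Starting from $\lambda_0=0$, repeatedly choose a coordinate $j$ maximizing $|\partial_j\mathcal L(\lambda_t)|$, and take any step that decreases $\mathcal L$ at least as much as the step $-4\partial_j\mathcal L(\lambda_t)e_j$. Then

$$
\mathcal L(\lambda_t)-\inf\mathcal L\le\frac{2m^2}{\gamma_M^2\,t},\qquad t\ge1.
$$

We close this section by relating these results to the literature, beginning with [6]. The bound $C/\varepsilon$ in [6, Section 4] uses strong convexity of the risk on $F$. The margins on $F$ can be exponentially large in $m$, so the curvature can be doubly exponentially small.

The second approach of [6] starts from its Theorem 1, by which AdaBoost comes within $\varepsilon$ of any combination of $\ell_1$-norm $B$ in $13B^6\varepsilon^{-5}$ rounds. For ternary matrices this gives $2^{O(m\ln m)}\varepsilon^{-5}\ln^6(1/\varepsilon)$ rounds, and an improvement to the power $\varepsilon^{-3}$ is announced there without proof. The authors note that (1) would follow from their separate Conjecture 6, which replaces $13B^6\varepsilon^{-5}$ by $O(B^2/\varepsilon)$. Our proof does not pass through that statement, and we make no claim about it.

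The closest precursor of Theorem 2 is due to Telgarsky [13]. He generalizes the weak learning rate by comparing $\|M^\top w\|_\infty$ with the distance from $w$ to the kernel of $M^\top$ inside a polyhedron. His rate $O(1/\varepsilon)$ covers a large class of losses, but its constant again involves strong convexity on a level set. We look for a kernel vector that lies coordinatewise *below* the current weights. This makes a curvature estimate unnecessary.

As for lower bounds, [6] proves $\Omega(1/\varepsilon)$ on the three-example data set above. Its Theorem 10 proves $\Omega(2^m\ln(1/\varepsilon)/\ln m)$ on a ternary doubling matrix, by showing that all good solutions are long. We use the same principle, with the ill-conditioned matrices of Alon and Vu [1] and a bound on squared step sizes. Table 1 summarizes the comparison.

| Article | Setting | Bound on $T(\varepsilon)$ |
|---|---|---|
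| [3, 11] | separable with margin $\gamma$ | $O(\gamma^{-2}\ln(1/\varepsilon))$ |
| [8, 13] | infimum attained | $O(\ln(1/\varepsilon))$, data-dependent constant |
| [6, 13] | general | $O(1/\varepsilon)$, data-dependent constant |
| [6] | ternary | $2^{2^{O(m\ln m)}}/\varepsilon$ |
| [6] | ternary | $2^{O(m\ln m)}\varepsilon^{-5}\ln^6(1/\varepsilon)$ |
| [6] | ternary, worst case | $\Omega(1/\varepsilon)$ and $\Omega(2^m\ln(1/\varepsilon)/\ln m)$ |
| Theorem 5 | general | $O(\gamma_M^{-2}(\mathcal R^*/\varepsilon+\ln(1/\varepsilon)))$ |
| Theorem 6 | ternary or binary, worst case | $2^{\pm O(m)}m^m/\varepsilon$ for $\varepsilon\le m^{-2}$ |

*Table 1. Rounds needed to reach a small excess risk $\varepsilon$. The last row is both an upper and a lower bound.*

## 5 Proofs

### 5.1 Proofs for Section 3 – The hereditary margin

We first split a weight vector into a part on which every hypothesis has zero correlation and a part with separable support.

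**Lemma 10.** Every $w\in[0,\infty)^m$ can be written as $w=p+v$ with $p,v\ge0$, $M^\top p=0$, and

$$
\gamma_M\|v\|_1\le\|M^\top w\|_\infty.
$$

*Proof.* Let $p$ maximize $\sum_ip_i$ over the nonempty compact set $\{p:0\le p\le w,\ M^\top p=0\}$, and put $v:=w-p$. We may assume $v\neq0$. Let $I$ be the support of $v$.

If $I$ were not separable, then (4) would give a probability vector $q$ supported in $I$ with $M^\top q=0$. For small $\theta>0$ the vector $p+\theta q$ would be feasible, contradicting the choice of $p$. Hence $I$ is separable, and (4) yields

$$
\gamma_M\|v\|_1\le\gamma(I)\|v\|_1\le\|M^\top v\|_\infty=\|M^\top w\|_\infty.\qquad\square
$$

*Proof of Theorem 2.* Apply Lemma 10 to $w_i:=\omega_i\mathrm e^{-\langle a_i,\lambda\rangle}$. For every $\mu\in\mathbb R^N$ we have

$$
\mathcal R(\lambda+\mu)\ge\sum_ip_i\mathrm e^{-\langle a_i,\mu\rangle}\ge\sum_ip_i\bigl(1-\langle a_i,\mu\rangle\bigr)=\|p\|_1=\mathcal R(\lambda)-\|v\|_1.
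$$

Taking the infimum over $\mu$ gives $G(\lambda)\le\|v\|_1\le\mathcal R(\lambda)\delta(\lambda)/\gamma_M$, which is (2).

For the second assertion, choose $I$ with $\gamma(I)=\gamma_M$ and let $\omega$ be a minimizer in (4). Then $\mathcal R^*=0$ and $\delta(0)=\gamma_M$, so (2) is an equality at $\lambda=0$. $\square$

Both examples rely on the following standard observation.

**Lemma 11.** Let $I$ be a separable set of rows of a matrix $P$. Then $P$ has an invertible square submatrix $Q$ such that $\gamma(I)\ge1/\|Q^{-1}\mathbf 1\|_1$, where $\mathbf 1$ is the all-ones vector.

*Proof.* Keep the rows in $I$, and then keep a maximal linearly independent set of columns. Call the result $P'$. The polyhedron $\{\eta:P'\eta\ge\mathbf 1\}$ is nonempty and contains no line, so it has a vertex $\eta$. This vertex solves $Q\eta=\mathbf 1$ for an invertible square submatrix $Q$ of $P'$. Extending $\eta$ by zeros and normalizing it gives the claim. $\square$

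*Proof of Example 3.* Apply Lemma 11 to $M$, and let $s\le k$ be the size of $Q$. Since $\det Q$ is a nonzero integer, Cramer's rule and Hadamard's inequality bound each entry of $Q^{-1}\mathbf 1$ by $s^{s/2}$ in modulus. Hence $\|Q^{-1}\mathbf 1\|_1\le k^{k/2+1}$. $\square$

*Proof of Example 4.* For each coordinate $k$ and each value $v$ that it takes on the sample, consider the indicator of the event that coordinate $k$ equals $v$. Let $P$ be the feature matrix of these indicators.

On the sample, every stump is a linear combination of the indicators. Conversely, each indicator equals $\frac12(h_{k,v'}-h_{k,v})$ for $v'$ slightly smaller than $v$, a combination of $\ell_1$-norm one. Thus $M$ and $P$ have the same separable sets, and $\gamma_M\ge\gamma_P$.

Each row of $P$ has exactly $d$ nonzero entries, all equal to its label. Let $Q$ be as in Lemma 11. If $d=1$, then $Q$ is a signed permutation matrix, and $\|Q^{-1}\mathbf 1\|_1\le m$. In general, the cofactor formula gives $\|Q^{-1}\mathbf 1\|_1\le m^2\Delta$, where $\Delta$ is the largest modulus of a subdeterminant of $P$. Hadamard's inequality shows $\Delta\le d^{m/2}$. If $d=2$, then $P$ is, up to the signs of its rows, the incidence matrix of a bipartite multigraph. It is therefore totally unimodular, that is, $\Delta=1$. $\square$

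### 5.2 Proofs for Section 4 – Theorem 5 and Proposition 9

*Proof of Theorem 5.* Write $\gamma:=\gamma_M$. Since $G_t$ is non-increasing, it suffices to consider steps with $G_{t+1}>0$. By (2) and (3),

$$
G_t-G_{t+1}\ge\frac{\gamma^2G_t^2}{2(\mathcal R^*+G_t)}.\tag{7}
$$

*a)* Since $\mathcal R^*+G_t\le1$, we obtain

$$
\frac1{G_{t+1}}-\frac1{G_t}\ge\frac{G_t-G_{t+1}}{G_t^2}\ge\frac{\gamma^2}2.
$$

Together with $G_0\le1$, this gives the first bound. In particular, $G_t>\varepsilon$ implies $t<2\gamma^{-2}(\varepsilon^{-1}-1)$, and the second bound follows from $\gamma\le1$.

*b)* The function $\Psi(g):=\mathcal R^*/g-\ln g$ is convex and decreasing, with $\Psi'(g)=-(\mathcal R^*+g)/g^2$. Hence (7) gives $\Psi(G_{t+1})\ge\Psi(G_t)+\gamma^2/2$. As $\Psi(G_0)\ge0$, the inequality $G_t>\varepsilon$ implies $\gamma^2t/2<\Psi(\varepsilon)$.

*c)* Comparing power series shows $\delta\operatorname{artanh}\delta\le-\ln(1-\delta^2)$, an estimate also used in [9] and [6, Lemma 5]. Since $g/(\mathcal R^*+g)$ is non-decreasing in $g$, we deduce from (3) that

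$$
|\alpha_t|\le\frac2{\delta_t}\ln\frac{\mathcal R_t}{\mathcal R_{t+1}}=\frac2{\delta_t}\int_{G_{t+1}}^{G_t}\frac{\mathrm dg}{\mathcal R^*+g}\le\frac{2G_t}{\delta_t\mathcal R_t}\ln\frac{G_t}{G_{t+1}}.\tag{8}
$$

By (2), the factor in front of the last logarithm is at most $2/\gamma$. Summation proves c).

For the converse, take the weights $\omega$ from the second part of the proof of Theorem 2. Then $\mathcal R^*=0$ and $\|M^\top\omega\|_\infty=\gamma$. Since $T(3/4)\ge1$, we may assume $\gamma\le1/8$. Put $\ell_t:=\sum_{s<t}|\alpha_s|$. Jensen's inequality and the definition of $D_\lambda$ give

$$
\mathcal R_t\ge\mathrm e^{-\gamma\ell_t},\qquad \mathrm{KL}(\omega\,\|\,D_{\lambda_t})=\langle M^\top\omega,\lambda_t\rangle+\ln\mathcal R_t\le\gamma\ell_t .
$$

As $\mathcal R_t\to0$, there is a first time $\tau$ with $\gamma\ell_\tau>1/8$. For $t<\tau$, Pinsker's inequality yields

$$
\delta_t\le\gamma+\|D_{\lambda_t}-\omega\|_1\le\tfrac58,
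$$

and hence $|\alpha_t|\le\frac65\delta_t\le1$. Consequently $\gamma\ell_\tau\le1/4$ and $\mathcal R_\tau\ge\mathrm e^{-1/4}>3/4$, so that $T(3/4)>\tau$.

Moreover, (3) shows $\sum_{t<\tau}\delta_t^2\le-2\ln\mathcal R_\tau\le1/2$, and therefore $\sum_{t<\tau}\alpha_t^2\le1$. The Cauchy–Schwarz inequality now gives $\tau\ge\ell_\tau^2>1/(64\gamma^2)$. $\square$

*Proof of Proposition 9.* Let $\ell(z):=\ln(1+\mathrm e^{-z})$. Fix $\lambda$ with $\mathcal L(\lambda)\le\ln2$, put $z_i:=\langle a_i,\lambda\rangle$, and apply Lemma 10 to $w_i:=|\ell'(z_i)|/m$. For every $\mu$, nonnegativity and convexity of $\ell$ give

$$
\frac{\ell(z_i+\langle a_i,\mu\rangle)}m\ge\frac{p_i}{w_i}\cdot\frac{\ell(z_i+\langle a_i,\mu\rangle)}m\ge\frac{p_i}{w_i}\cdot\frac{\ell(z_i)}m-p_i\langle a_i,\mu\rangle.
$$

Summing over $i$ and using $M^\top p=0$, we obtain

$$
\mathcal L(\lambda)-\inf\mathcal L\le\sum_iv_i\frac{\ell(z_i)}{|\ell'(z_i)|}.
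$$

The identity $|\ell'|=1-\mathrm e^{-\ell}$ implies $\ell(z_i)/|\ell'(z_i)|\le1+\ell(z_i)\le1+m\ln2\le2m$. Hence

$$
\mathcal L(\lambda)-\inf\mathcal L\le2m\,\|\nabla\mathcal L(\lambda)\|_\infty/\gamma_M.
$$

Since $\ell''\le1/4$, each step decreases $\mathcal L$ by at least $2\|\nabla\mathcal L(\lambda_t)\|_\infty^2$. In particular, all iterates satisfy $\mathcal L(\lambda_t)\le\ln2$. As in the proof of Theorem 5 a), the reciprocal of the excess risk thus grows by at least $\gamma_M^2/(2m^2)$ per step. $\square$

### 5.3 Proofs for Section 4 – Theorems 6 and 7

The upper bounds in both theorems follow from Theorem 5 a) and Examples 3 and 4. The lower bounds are consequences of the next lemma, in which the rows are numbered from zero.

**Lemma 12.** Let $M\in[-1,1]^{m\times N}$ have rows $a_0,\dots,a_{m-1}$ and column space $V$, where $m\ge25$. Assume that there are $\sigma\in(0,1]$ and $\beta\ge1$ with the following properties.

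(i) We have $a_1+\dots+a_{m-1}=0$ and $e_0\in V$.

(ii) There are $c_1,\dots,c_{m-1}\in[-1,1]$ with $\|a_0+\sum_{i\ge1}c_ia_i\|_\infty\le\sigma$.

(iii) Every $y\in V$ equals $M\mu$ for some $\mu$ with $\|\mu\|_1\le\beta\|y\|_1/\sigma$.

Then, under uniform weights,

$$
T(\varepsilon)\ge\frac{\mathrm e^{-34\beta\sqrt m}}{\sigma^2\varepsilon}\qquad\text{for all }\varepsilon\in(0,m^{-2}].
$$

*Proof.* Write $z_t:=\langle a_0,\lambda_t\rangle$ and $\xi_t:=(\langle a_i,\lambda_t\rangle)_{i\ge1}$, and let $\varphi(u):=\mathrm e^{-u}-1+u\ge0$. By (i), the entries of $\xi_t$ sum to zero and $\mathcal R^*=(m-1)/m$. Therefore

$$
g_t:=mG_t=E_t+\mathrm e^{-z_t},\qquad\text{where }E_t:=\sum_{i\ge1}\varphi(\xi_{t,i}).
$$

The sequence $(g_t)$ is positive and non-increasing, with $g_0=1$.

**Step 1: Basic estimates.** By (3),

$$
g_t-g_{t+1}\ge\tfrac12m\mathcal R_t\delta_t^2\ge12\delta_t^2.\tag{9}
$$

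In particular $\delta_t^2\le1/12$, which implies

$$
|\alpha_t|\le2\delta_t\qquad\text{and}\qquad\alpha_t^2\le g_t-g_{t+1}\le1.\tag{10}
$$

Since $\varphi(u)>u-1$ and $E_t\le1$, all entries of $\xi_t$ are at most $2$. The function $\varphi(u)/u^2=\int_0^1(1-r)\mathrm e^{-ru}\,\mathrm dr$ is decreasing, so $\varphi(u)\ge u^2/4$ for $u\le2$. Thus

$$
\|\xi_t\|_1\le2\sqrt{mE_t}\le2\sqrt m.\tag{11}
$$

For $s\le t$, we pair the vector in (ii) with $\lambda_t-\lambda_s$ and obtain

$$
z_t-z_s\le\sigma\sum_{j=s}^{t-1}|\alpha_j|+\|\xi_s\|_1+\|\xi_t\|_1.\tag{12}
$$

**Step 2: Times at which $E_t$ dominates.** Call $t$ *exceptional* if $E_t\ge g_t/2$. We claim that

$$
\sigma\sum_{t\text{ exceptional}}|\alpha_t|\le23\beta\sqrt m.\tag{13}
$$

Let $t$ be exceptional. The vector $(0,\xi_t)=M\lambda_t-z_te_0$ lies in $V$. By (iii) and (11), it equals $M\mu$ for some $\mu$ with $\|\mu\|_1\le2\beta\sqrt{mE_t}/\sigma$. Since the entries of $\xi_t$ sum to zero and $\varphi$ is convex with $\varphi(0)=0$,

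$$
m\langle\nabla\mathcal R(\lambda_t),\mu\rangle=-\sum_{i\ge1}\xi_{t,i}\,\mathrm e^{-\xi_{t,i}}=\sum_{i\ge1}\xi_{t,i}\,\varphi'(\xi_{t,i})\ge E_t.
$$

Hölder's inequality then gives $m\mathcal R_t\delta_t\ge\sigma\sqrt{E_t}/(2\beta\sqrt m)$. Combining this with (9) and (10), we find

$$
\sigma|\alpha_t|\le\frac{4\sigma(g_t-g_{t+1})}{m\mathcal R_t\delta_t}\le8\sqrt2\,\beta\sqrt m\,\frac{g_t-g_{t+1}}{\sqrt{g_t}}\le23\beta\sqrt m\,\bigl(\sqrt{g_t}-\sqrt{g_{t+1}}\bigr).
$$

Summation proves (13).

**Step 3: The loss of example $0$ tracks the excess risk.** We show that

$$
-\ln g_t\le z_t\le-\ln g_t+28\beta\sqrt m,\qquad t\ge0.\tag{14}
$$

The left inequality follows from $\mathrm e^{-z_t}\le g_t$. For the right one, let $s\le t$ be the last time that is not exceptional. Such a time exists because $E_0=0$. We have $\mathrm e^{-z_s}>g_s/2\ge g_t/2$, and all times in $(s,t]$ are exceptional. Hence (10)–(13) give

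$$
z_t\le-\ln g_t+\ln2+1+23\beta\sqrt m+4\sqrt m,
$$

which implies (14).

**Step 4: Counting rounds.** Put $T:=T(\varepsilon)$, $\theta:=m\varepsilon\le1/m$ and $K:=\mathrm e^{33\beta\sqrt m}$. Then $g_T\le\theta$ and $z_T\ge-\ln\theta$.

Suppose first that $K\theta<1$, and let $s<T$ be the last time with $g_s>K\theta$. By (14),

$$
z_T-z_s\ge5\beta\sqrt m\ge4\sqrt m+2.
$$

Using (11), (12) and $\sigma|\alpha_s|\le1$, we conclude that $\sigma\sum_{j=s+1}^{T-1}|\alpha_j|\ge1$. On the other hand, (10) gives $\sum_{j>s}\alpha_j^2\le g_{s+1}\le K\theta$. The Cauchy–Schwarz inequality therefore yields $\sigma^2TK\theta\ge1$.

Now suppose that $K\theta\ge1$. Since $z_0=0$ and $\xi_0=0$, the estimates (10)–(12) give

$$
3<\ln m\le z_T\le\sigma\sqrt T+2\sqrt{m\theta}\le\sigma\sqrt T+2.
$$

Thus $\sigma^2T\ge1$, and again $\sigma^2TK\theta\ge1$.

In both cases $T\ge1/(\sigma^2Km\varepsilon)$, and the assertion follows from $m\le\mathrm e^{\sqrt m}$. $\square$

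To apply the lemma, we consider matrices $A$ with entries in $[-1,1]$ and linearly independent rows, and define

$$
\sigma(A):=\min\{\|A^\top c\|_\infty:\|c\|_\infty=1\}\in(0,1].\tag{15}
$$

This number does not change if rows are permuted or multiplied by $-1$. Linear programming duality shows, for every $y$, that

$$
\min\{\|\mu\|_1:A\mu=y\}=\max\{\langle c,y\rangle:\|A^\top c\|_\infty\le1\}\le\|y\|_1/\sigma(A).\tag{16}
$$

We also need two published results.

- **Alon and Vu [1], building on Håstad [4].** There is a universal constant $C_0$ such that, for all sufficiently large $n$, some invertible $A\in\{-1,1\}^{n\times n}$ has an inverse with an entry of modulus at least $2^{-C_0n}n^{n/2}$.
- **Spencer [12].** For all sufficiently large $n$ and any family of at most $n$ vectors $b_i\in[-1,1]^n$, there are signs such that $\|\sum_i\pm b_i\|_\infty\le6\sqrt n$.

*Proof of the lower bound in Theorem 6.* Let $m$ be large, put $n:=m-\lceil7\sqrt m\rceil$, and let $A$ be a matrix of Alon and Vu of size $n$. Inserting a suitably normalized column of $(A^\top)^{-1}$ into (15) shows

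$$
\sigma:=\sigma(A)\le2^{C_0n}n^{-n/2}.
$$

Number the rows $b_0,\dots,b_{n-1}$ of $A$ so that some minimizer $c$ in (15) has $c_0=1$. By Spencer's theorem, we can change the signs of $b_1,\dots,b_{n-1}$, and of the corresponding $c_i$, so that $\bar b:=\sum_{i\ge1}b_i$ satisfies $\|\bar b\|_\infty\le6\sqrt n$.

We first add rows. Let $k$ be the smallest integer with $k\ge6\sqrt n+2$ and $k\equiv n-1\pmod2$. Then $k\le7\sqrt m$, and so $n+k\le m$. Every entry of $\bar b$ has the parity of $k$ and modulus at most $k-2$. We can therefore append $k$ binary rows that sum to $-\bar b$, and every column takes both signs on these new rows.

Next we add columns. Let $h$ be the first column of the enlarged matrix. For each pair $l,l'$ of new rows with $h_l=-1$ and $h_{l'}=1$, append the binary column $h+2(e_l-e_{l'})$. Call the resulting matrix $M$.

For these pairs, $e_l-e_{l'}$ has a preimage under $M$ of $\ell_1$-norm one. If $l,l'$ are new rows with $h_l=h_{l'}$, then passing through a new row of the opposite sign gives a preimage of norm at most two. Now let $u$ be any vector that is supported on the new rows and sums to zero. It is a nonnegative combination of such differences with total coefficient $\|u\|_1/2$. Hence $u$ has a preimage of norm at most $\|u\|_1$.

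We verify the assumptions of Lemma 12. By construction, the rows of $M$ other than row $0$ sum to zero. On the old rows, each new column repeats the first column. Thus (ii) holds with the coefficients $c_i$, extended by zeros.

Let $y$ be any vector with $\sum_{i\ge1}y_i=0$. By (16), there is a $\mu'$, supported on the old columns, such that $M\mu'$ agrees with $y$ on the old rows and $\|\mu'\|_1\le\|y\|_1/\sigma$. The residual $u:=y-M\mu'$ is supported on the new rows, sums to zero, and satisfies $\|u\|_1\le\|y\|_1+k\|\mu'\|_1$. Consequently, $y$ has a preimage of norm at most

$$
\|\mu'\|_1+\|u\|_1\le(k+2)\|y\|_1/\sigma.
$$

This shows $V=\{y:\sum_{i\ge1}y_i=0\}$, which completes (i). It also proves (iii) with $\beta:=k+2\le8\sqrt m$.

Lemma 12 now gives, for all $\varepsilon\le m^{-2}$,

$$
\varepsilon\,T(\varepsilon)\ge\mathrm e^{-272m}\,2^{-2C_0n}\,n^n.
$$

Finally, $m\ln m-n\ln n\le(m-n)(1+\ln m)=O(m)$, and the assertion follows. $\square$

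*Proof of the lower bound in Theorem 7.* It suffices to treat $d=3$, since constant additional coordinates produce no new columns. Put $n:=\lfloor(m+1)/6\rfloor$ and consider the $3n$ points

$$
u_k:=(k,k,k),\qquad v_k:=(k+1,0,k),\qquad w_k:=(0,k+1,k),\qquad0\le k<n.
$$

Let $A$ be the matrix of the values of the stumps at these points. Its column space consists of the restrictions of all additive functions $f(x)=f_1(x^{(1)})+f_2(x^{(2)})+f_3(x^{(3)})$.

Such a function can take arbitrary values at our points. Indeed, set $f_1(0)=f_2(0)=0$. For $k=0,1,\dots,n-1$, choose $f_3(k)$, $f_1(k+1)$ and $f_2(k+1)$ to match the values at $u_k$, $v_k$ and $w_k$, respectively. Hence the rows of $A$ are linearly independent.

For an additive $f$, put $S_k:=f_1(k)+f_2(k)-f_1(0)-f_2(0)$. Then

$$
f(v_k)+f(w_k)-2f(u_k)=S_{k+1}-2S_k,
$$

and therefore

$$
\sum_{k=0}^{n-1}2^{-k-1}\bigl(f(v_k)+f(w_k)-2f(u_k)\bigr)=2^{-n}S_n.
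$$

The coefficient vector on the left has maximum norm one, and $|S_n|\le2$ whenever $f$ is a stump. Thus $\sigma(A)\le2^{1-n}$.

Choose a minimizer $c$ in (15) that equals $1$ at one of the points. Include this point once, with label $+1$, as example $0$. Include every other point twice, once with each label. The resulting sample has $6n-1\le m$ examples. For large $m$, its feature matrix satisfies the assumptions of Lemma 12 with $\sigma=\sigma(A)$ and $\beta=1$. Here, (i) follows from the pairing and the interpolation property, (ii) from the choice of $c$, and (iii) from (16). We conclude that

$$
\varepsilon\,T(\varepsilon)\ge4^{n-1}\mathrm e^{-34\sqrt m}\qquad\text{for all }\varepsilon\le m^{-2}.\qquad\square
$$

### 5.4 Proofs for Section 4 – Theorem 8

We begin by recalling the decomposition from [6, 13]. By the definition of $F$, there is a $p\ge0$ with support $F$ and $M^\top p=0$. For each $i\in Z$, Farkas' lemma gives an $\eta$ with $M\eta\ge0$ and $\langle a_i,\eta\rangle>0$. The sum of these vectors has positive margins on $Z$. Its margins on $F$ vanish, as one sees by pairing with $p$. Thus $\gamma_*>0$ whenever $Z\ne\emptyset$.

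Let $M_F$ consist of the rows in $F$, let $V$ be its column space, and define $\Phi(\xi):=\sum_{i\in F}\omega_i\mathrm e^{-\xi_i}$ for $\xi\in V$. The convex set $\{\xi\in V:\Phi(\xi)\le1\}$ is compact, because its elements are coordinatewise bounded below and orthogonal to $p$. Hence $\Phi$ has a unique minimizer $\xi^*$ in $V$. Moving in the direction found above shows that $\Phi(\xi^*)=\mathcal R^*$. We thus have $G=E+U$, where

$$
E(\lambda):=\Phi(M_F\lambda)-\mathcal R^*\ge0,\qquad U(\lambda):=\sum_{i\in Z}\omega_i\mathrm e^{-\langle a_i,\lambda\rangle}.
$$

In particular, $\mathcal R^*$ is positive and unattained exactly when $F$ and $Z$ are both nonempty.

*Proof of Theorem 8.* All constants in this proof may depend on $M$ and $\omega$. On the compact set above, the Hessian of $\Phi$ is bounded above and below by positive multiples of the identity. Moreover, $M_F^\top$ is injective on $V$ and vanishes on $V^\perp$. For all $\lambda$ with $\mathcal R(\lambda)\le1$, we therefore have, up to constant factors,

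$$
\sqrt{E(\lambda)}\asymp\|M_F\lambda-\xi^*\|_2\asymp\|\nabla E(\lambda)\|_\infty.\tag{17}
$$

Write $E_t$ and $U_t$ for the values at $\lambda_t$. Since $\|\nabla U\|_\infty\le U$, there are constants $c_1,c_2>0$ with

$$
c_1\sqrt{E_t}-U_t\le\mathcal R_t\delta_t\le c_2\sqrt{E_t}+U_t.\tag{18}
$$

Pairing $\nabla\mathcal R(\lambda_t)$ with a maximizer in the definition of $\gamma_*$ also gives

$$
\mathcal R_t\delta_t\ge\gamma_*U_t.\tag{19}
$$

By Theorem 5 we have $G_t\to0$. By (3) and $\mathcal R^*>0$ we have $\delta_t\to0$, and so $|\alpha_t|=(1+o(1))\delta_t$.

**The upper bound in (5).** From (18) and (19) we get $\sqrt{E_t}=O(\delta_t)$, and hence $E_t=o(\delta_t)$. Using (19) once more, we find

$$
\mathcal R_t\delta_t\ge(1-o(1))\,\gamma_*G_t.\tag{20}
$$

By (3), this gives $1/G_{t+1}-1/G_t\ge(1-o(1))\gamma_*^2/(2\mathcal R^*)$. Summation yields the claim.

**The norm bound (6).** Inserting (20) into (8) and summing, we obtain

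$$
\|\lambda_t\|_1\le(2+o(1))\,\gamma_*^{-1}\ln(1/G_t).
$$

Now let $\lambda$ be any vector with $\mathcal R(\lambda)\le1$. Since $M_F\lambda$ lies in a fixed bounded set, we can write $\lambda=\mu+\eta$ with $\|\mu\|_1=O(1)$ and $M_F\eta=0$. By the definition of $\gamma_*$, some $i\in Z$ then satisfies $\langle a_i,\lambda\rangle\le\gamma_*\|\lambda\|_1+O(1)$. Hence there is a constant $c_3>0$ with

$$
G(\lambda)\ge c_3\,\mathrm e^{-\gamma_*\|\lambda\|_1}.\tag{21}
$$

The infimum in (6) is thus at least $\gamma_*^{-1}\ln(c_3/G_t)$, which proves (6).

**The lower bound in (5).** Suppose that $G_t\le a\mathcal R^*/(\gamma_*^2t)$ for some $a>0$ and all large $t$. By (3), we have $\alpha_s^2\le(2+o(1))(G_s-G_{s+1})/\mathcal R^*$. Summation by parts gives $\sum_{s=1}^{t-1}s(G_s-G_{s+1})\le\sum_{s=1}^{t-1}G_s$, and therefore

$$
\sum_{s=1}^{t-1}s\alpha_s^2\le\bigl(2a\gamma_*^{-2}+o(1)\bigr)\ln t.
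$$

The Cauchy–Schwarz inequality and $\sum_{s=1}^{t-1}1/s\le1+\ln t$ yield $\gamma_*\|\lambda_t\|_1\le(\sqrt{2a}+o(1))\ln t$. By (21), we obtain $G_t\ge t^{-\sqrt{2a}-o(1)}$. This is compatible with $G_t=O(1/t)$ only if $a\ge1/2$.

**Positivity of the limit inferior.** We first show that $\rho_t:=\sqrt{E_t}/U_t$ is bounded. Note that

$$
\mathrm e^{-|\alpha_t|}\le U_{t+1}/U_t\le\mathrm e^{|\alpha_t|},\tag{22}
$$

so this ratio tends to one. Put $K:=16/(c_1\mathcal R^*)$, and let $t$ be so large that $|\alpha_t|\le2\delta_t$.

If $\rho_t\ge K$, then (18) gives $\delta_t\ge c_1\sqrt{E_t}/2\ge8U_t/\mathcal R^*$. By (3) and (22),

$$
E_{t+1}\le E_t-\tfrac12\mathcal R^*\delta_t^2+2\delta_tU_t\le E_t-\tfrac14\mathcal R^*\delta_t^2\le\Bigl(1-\frac{c_1^2\mathcal R^*}{16}\Bigr)E_t.
$$

Hence $\rho_{t+1}\le\rho_t$ if $t$ is sufficiently large.

If $\rho_t<K$, then (18) gives $|\alpha_t|=O(U_t)$. By (17) we get $\sqrt{E_{t+1}}=O(\sqrt{E_t}+|\alpha_t|)=O(U_t)$. Thus $\rho_{t+1}$ is bounded by a constant independent of $t$.

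The two cases show that $(\rho_t)$ is bounded. By (18), it follows that $|\alpha_t|=O(U_t)$, and (22) then gives $1/U_{t+1}\le1/U_t+O(1)$. Consequently $1/G_t\le1/U_t=O(t)$. $\square$
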